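\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ndp}{\nu_{\rm dp}}

\title{A Short Convergence Proof for Private Decentralized\\
Optimization via Complex Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private decentralized methods are hard to analyze because estimation
error, model disagreement, and model movement feed into one another.
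We give a short, self-contained proof of the private convergence theorem
of Fan, Luo, and Zhang for their method PRDO, in which this feedback
never appears.
The query sensitivity already bounds the estimation error.
Exact Diffusion is the real part of ordinary diffusion with a complex
mixing matrix, so a geometric series bounds the disagreement.
One Taylor estimate gives privacy.
Under the same assumptions and parameter schedule, the proof allows every
stepsize constant in $(0,1]$ and lowers the privacy term by a factor
$T^{1/3}$.
A brief supplement recovers the finer bound that separates sampling noise
and heterogeneity, with explicit constants.
\end{abstract}

\section{Introduction}
In decentralized learning, nodes fit a common model by exchanging updates
with their neighbors, and differential privacy (DP) limits what these
updates reveal about a single record.
Private Recursive Decentralized Optimization (PRDO), due to Fan, Luo, and
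Zhang~\cite{prdo}, combines Exact Diffusion (ED)~\cite{ed} with a clipped
and perturbed form of the STORM estimator~\cite{storm}.
Their main theorem states that PRDO is private and bounds its
stationarity error on nonconvex problems.

Nonconvex analyses of ED must handle a second-order recursion.
Tang et al.~\cite{d2} solve it in each eigenmode through its complex
characteristic roots and apply a geometric convolution bound.
Alghunaim and Yuan~\cite{suda} improve the network dependence by centering
at the gradients of the average model and transforming a primal--dual
system, and Hu et al.~\cite{edm} adapt their approach to momentum.
First-order mixing is much easier: bounded gradients and a geometric
series suffice, as in Nedi\'c and Ozdaglar~\cite{nedic}.

Private recursive estimators appear earlier in DP-SRM~\cite{dpsrm} and
DIFF2~\cite{diff2}.
Such methods are usually shown to be private through moments of the
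likelihood ratio~\cite{abadi,rdp}, for which exact and analytic bounds
under subsampling are known~\cite{sgm,steinke}.

The proof in~\cite{prdo} is the only one of its theorem that we know.
It uses two estimator recursions, a movement bound, and an augmented
network state with a $2\times2$ Lyapunov matrix for each eigenmode.
These estimates depend on one another, so it then performs three
absorptions and checks a system of stepsize conditions.
Privacy is imported from~\cite{sgm}.
We show that the theorem needs none of these steps, and make three
contributions.

\medskip\noindent{\bf (i)}
We write ED as the real part of a first-order diffusion, and we bound the
estimation error by the query sensitivity, without reference to model
movement. Substituting these two facts into the descent inequality proves
the convergence bound (Theorem~\ref{thm:main}).

\smallskip\noindent{\bf (ii)}
We prove privacy from the definition, using one Taylor estimate for both
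orders of an adjacent pair.

\smallskip\noindent{\bf (iii)}
We observe that the bias of the complex diffusion is purely imaginary.
This gives an explicit version of the finer stationarity bound in the
appendix of~\cite{prdo}, valid at every noise level
(Theorem~\ref{thm:fine}). Theorem~\ref{thm:main} does not depend on it.

\section{Problem and Preliminaries}
\subsection{Problem formulation}
The setting is that of~\cite{prdo}.
Each of $n$ nodes stores $N$ records $D_i=\{\zeta_{ir}\}_{r=1}^N$, and the
objective on $\mathbb R^d$ is
\[
f(x)=\frac1n\sum_i f_i(x),\qquad
f_i(x)=\frac1N\sum_r\ell_i(x;\zeta_{ir}).
\]
Node $i$ keeps a model $x_i^t$ and weights the message of node $j$ by
$W_{ij}$. A bar denotes an average over nodes, as in
$\bar x^t=n^{-1}\sum_ix_i^t$.

\subsection{Differential privacy preliminaries}
As in~\cite[App.~G]{prdo}, the number $N$ of slots is public and an empty
slot has zero loss. Two data sets are adjacent, $D\sim D'$, if one arises
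from the other by emptying one slot at one node.
The observer sees every message. If it is one of the other nodes, it also
sees its own data and random draws.

\begin{definition}[Record-level differential privacy]
The algorithm is $(\varepsilon,\delta)$-DP if the observer's view
$\mathcal A$ satisfies
$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$
for all ordered pairs $D\sim D'$ and all measurable $O$.
\end{definition}

\section{The PRDO Algorithm}
PRDO runs for $T\ge1$ rounds from a public point $x_i^0=\psi_i^0=x^0$.
The batch $\mathcal B_i^t$ contains each slot with probability $\pi_t$,
where $\pi_0=b_0/N$ and $\pi_t=b/N$ for $t\ge1$.
The noise is $\xi_i^0\sim\mathcal N(0,\nu_0^2I_d)$ and
$\xi_i^t\sim\mathcal N(0,\ndp^2I_d)$ for $t\ge1$.
All inclusion events and noise vectors are independent.
With $\clip_C(u)=u/\max\{1,\|u\|/C\}$ and thresholds $C_g,C_\Delta>0$,
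record $r$ contributes
\[
q_{ir}^t=\gamma\clip_{C_g}\bigl(\nabla\ell_i(x_i^t;\zeta_{ir})\bigr)
+(1-\gamma)\clip_{C_\Delta}\bigl(\nabla\ell_i(x_i^t;\zeta_{ir})
-\nabla\ell_i(x_i^{t-1};\zeta_{ir})\bigr)
\]
at round $t\ge1$. The directions are
\begin{equation}\label{eq:v}
v_i^0=\frac1{b_0}\sum_{r\in\mathcal B_i^0}
\clip_{C_g}\bigl(\nabla\ell_i(x^0;\zeta_{ir})\bigr)+\xi_i^0,\qquad
v_i^t=(1-\gamma)v_i^{t-1}+\frac1b\sum_{r\in\mathcal B_i^t}q_{ir}^t
+\gamma\xi_i^t.
\end{equation}
The models follow the ED update, in which only $\phi_i^{t+1}$ is
transmitted:
\begin{equation}\label{eq:ed}
\psi_i^{t+1}=x_i^t-\alpha v_i^t,\qquad
\phi_i^{t+1}=\psi_i^{t+1}+x_i^t-\psi_i^t,\qquad
x_i^{t+1}=\sum_jW_{ij}\phi_j^{t+1}.
\end{equation}

\section{Analysis}
We recall the four assumptions of~\cite{prdo}, fix the noise, and state
the results. The symbol $\E_t$ conditions on all draws made before
round $t$.

\begin{assumption}[Smooth record losses]\label{a:smooth}
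Every $\nabla\ell_i(\cdot\,;\zeta)$ is $L_s$-Lipschitz.
\end{assumption}
\begin{assumption}[Communication network]\label{a:net}
$W$ is a symmetric, positive semidefinite, doubly stochastic matrix on a
connected graph, with second-largest eigenvalue $\lambda\in[0,1)$.
\end{assumption}
\begin{assumption}[Stochastic oracle]\label{a:oracle}
If $x$ is determined by the past, then
$b^{-1}\sum_{r\in\mathcal B_i^t}\nabla\ell_i(x;\zeta_{ir})$ has
conditional mean $\nabla f_i(x)$ and conditional variance at most
$\sigma_{\rm sgd}^2/b$. For $t=0$, read $b_0$ for $b$.
\end{assumption}
\begin{assumption}[Inactive clipping]\label{a:clip}
Almost surely, no vector that the algorithm clips has norm above its
threshold.
\end{assumption}

Each slot is sampled with positive probability, independently of the
past. Assumption~\ref{a:clip} therefore extends almost surely to the
slots that are not sampled. In particular,
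\begin{equation}\label{eq:grad}
\|\nabla f_i(x_i^t)\|\le C_g\qquad(0\le t<T).
\end{equation}
We use the schedule of~\cite{prdo}: for $c_\gamma\in(0,1]$ and any horizon
with $b_0\le N$,
\begin{equation}\label{eq:schedule}
\tau=(T+1)^{1/3},\qquad
\alpha=\frac{c_\alpha(1-\sqrt\lambda)}{L_s\tau},\qquad
\gamma=\frac{c_\gamma}{\tau^2},\qquad b_0=\lceil b\tau\rceil.
\end{equation}

\subsection{Privacy analysis}
Clipping gives $\|q_{ir}^t\|\le S_\gamma:=\gamma C_g+(1-\gamma)C_\Delta$.
Following~\cite{prdo}, we scale the noise by a multiplier $z$:
\begin{equation}\label{eq:noise}
\nu_0=\frac{zC_g}{b_0},\qquad \ndp=\frac{zS_\gamma}{\gamma b}.
\end{equation}
Given $0<\varepsilon\le1$ and $0<\delta<1/2$, we take
\begin{equation}\label{eq:z}
z^2=(a+4)^2+\frac{40aQ}{\varepsilon},\qquad
a=\frac{2\log(1/\delta)}{\varepsilon}>1,\qquad
Q=\sum_{t=0}^{T-1}\pi_t^2.
\end{equation}
From $b_0\le(b+1)\tau$ and $\tau^2\le2T$ we get $Q\le3(b+1)^2T/N^2$.
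Together with $(a+4)^2\le25a^2$, this gives
\begin{equation}\label{eq:Gamma}
z^2\le\frac{240(b+1)^2\,\Gamma}{\varepsilon^2},\qquad
\Gamma:=\frac{T\log(1/\delta)}{N^2}+\frac{\log^2(1/\delta)}{b^2}.
\end{equation}
Hence $\nu_0^2=\mathcal O(C_g^2b^2\Gamma/(b_0^2\varepsilon^2))$ and
$\ndp^2=\mathcal O(S_\gamma^2\Gamma/(\gamma^2\varepsilon^2))$, which are
the orders prescribed in~\cite[Sec.~4.1]{prdo}.

\subsection{Convergence and privacy}
Put $\Delta_f^0=f(x^0)-\inf f<\infty$ and
\[
\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2,\qquad
\zeta_0^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2.
\]
Constants in $\mathcal O(\cdot)$ depend only on $c_\alpha,c_\gamma,b,n$.
This is the convention of~\cite[App.~F]{prdo}, whose passage to the main
theorem absorbs the factors $1+bn$ and $1+n$.

\begin{theorem}[Private convergence]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:clip} hold, and let
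$c_\alpha,c_\gamma,\varepsilon\in(0,1]$ and $0<\delta<1/2$.
With the parameters~\eqref{eq:schedule}--\eqref{eq:z}, PRDO is
$(\varepsilon,\delta)$-DP and
\begin{equation}\label{eq:new}
\mathcal R_T=\mathcal O\!\left(
\frac{L_s\Delta_f^0}{(1-\sqrt\lambda)T^{2/3}}
+\frac{dS_\gamma^2\,\Gamma}{n\gamma^2\varepsilon^2T^{2/3}}\right).
\end{equation}
In particular, the bound of \cite[Theorem~1]{prdo} holds:
\begin{equation}\label{eq:old}
\begin{aligned}
\mathcal R_T=\mathcal O\biggl(
&\frac{L_s\Delta_f^0}{(1-\sqrt\lambda)T^{2/3}}
+\frac{\lambda\zeta_0^2}{bnT(1+\sqrt\lambda)}\\
&+\frac{\sigma_{\rm sgd}^2}{nbT^{2/3}}\Bigl(1+\frac\lambda b\Bigr)
+\frac{dS_\gamma^2\,\Gamma}{n\gamma^2\varepsilon^2T^{1/3}}
\Bigl(1+\frac\lambda b\Bigr)\biggr).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}[Why no feedback analysis is needed]
The thresholds that set the privacy noise also bound the sampling
variance and, by~\eqref{eq:grad}, the local gradients.
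Once $z\ge1$, the privacy term therefore dominates the effects of both
sampling and heterogeneity.
The gain of $T^{1/3}$ has a separate source: we keep
$\nu_0\le\ndp/\tau$ where~\cite{prdo} uses $\nu_0\le\ndp$.
\end{remark}

To see each error source separately, to track $b$ and $n$, or to switch
the noise off, one needs a bound in which the thresholds enter only
through $\ndp$. The same tools provide it.

\begin{theorem}[Explicit bound at every noise level]\label{thm:fine}
Let Assumptions~\ref{a:smooth}--\ref{a:clip} hold.
Use~\eqref{eq:schedule} with
$0<c_\alpha\le\frac1{20}\sqrt{c_\gamma\min\{1,b\}}$,
and~\eqref{eq:noise} with any $z\ge0$. Then
\begin{equation}\label{eq:fine}
\mathcal R_T\le
\frac{4L_s\Delta_f^0}{c_\alpha(1-\sqrt\lambda)\tau^2}
+\frac{\lambda\zeta_0^2}{T}\Bigl(\frac1{bn}+\frac1{\tau^2}\Bigr)
+\frac{38}{c_\gamma\tau^2}
\Bigl(\frac{\sigma_{\rm sgd}^2}{b}+d\ndp^2\Bigr)
\Bigl(\frac1n+\frac\lambda{\tau^2}\Bigr).
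\end{equation}
\end{theorem}

\begin{remark}[Dependence on batch and network size]
Inequality~\eqref{eq:fine} implies, term by term, the stationarity bound
of~\cite[Theorem~F.1]{prdo} and its private extension.
For $b\ge1$ and $\tau^2\ge bn$, it gives~\eqref{eq:old}
through~\eqref{eq:Gamma} with a constant free of $b$ and $n$.
\end{remark}

\paragraph{Conclusions.}
The private convergence of PRDO follows from a descent inequality, an
orthogonal sum, and a geometric series.
A feedback argument is needed only for the finer
bound~\eqref{eq:fine}, where it reduces to two linear inequalities.
Both convergence results assume inactive clipping, as does~\cite{prdo}.

\appendix
\numberwithin{equation}{section}
\section*{Proof appendices}
Appendices~\ref{app:notation}--\ref{app:privacy} prove
Theorem~\ref{thm:main}, and Appendix~\ref{app:fine} adds
Theorem~\ref{thm:fine}. Citations in them serve only to give credit.

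\section{Notation}\label{app:notation}
The $n\times d$ matrices $X^t,V^t,E^t$ have rows $x_i^t$, $v_i^t$, and
$e_i^t:=v_i^t-\nabla f_i(x_i^t)$, and
$P=I-\mathbf1\mathbf1^\top/n$.
For a sequence $A$ of random real or complex $n\times d$ matrices and a
sequence $u$ of random vectors, define the norms
\[
\|A\|_T^2=\frac1{nT}\sum_{t=0}^{T-1}\E\|A^t\|_F^2,\qquad
\|u\|_T^2=\frac1T\sum_{t=0}^{T-1}\E\|u^t\|^2.
\]
Delaying a sequence and padding it with zeros does not increase its norm.
All norms below are finite, since the iterates are affine in bounded
queries and Gaussian vectors. We often use $T\ge\tau^3/2$.

\section{Descent preliminaries}
We start from the standard descent inequality for an inexact direction,
as does~\cite{prdo}.

\begin{lemma}[Descent]\label{l:descent}
We have $\bar x^{t+1}=\bar x^t-\alpha\bar v^t$ and
\begin{equation}\label{eq:descent}
\mathcal R_T+(1-\alpha L_s)\|\bar v\|_T^2\le
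\frac{4L_s\Delta_f^0}{c_\alpha(1-\sqrt\lambda)\tau^2}
+\bigl(\|\bar e\|_T+L_s\|PX\|_T\bigr)^2.
\end{equation}
\end{lemma}
\begin{proof}
Averaging~\eqref{eq:ed} shows that $\bar x^t-\bar\psi^t$ is constant,
hence zero. This is the first claim. Smoothness then gives
\[
\frac2\alpha\bigl[f(\bar x^{t+1})-f(\bar x^t)\bigr]
\le\|\bar v^t-\nabla f(\bar x^t)\|^2-\|\nabla f(\bar x^t)\|^2
-(1-\alpha L_s)\|\bar v^t\|^2.
\]
Also
$\bar v^t-\nabla f(\bar x^t)
=\bar e^t+n^{-1}\sum_i[\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)]$,
which has norm at most $\|\bar e^t\|+L_s\|PX^t\|_F/\sqrt n$.
Take expectations, average over $t$, and bound $2\Delta_f^0/(\alpha T)$
by~\eqref{eq:schedule}.
\end{proof}

\section{Estimation error bounds}
Two elementary bounds are used here and in Appendix~\ref{app:fine}.
First, if $\mathcal B$ has rate $b/N$ and $u_1,\dots,u_N$ are fixed
vectors of norm at most $C$, then
\begin{equation}\label{eq:poisson}
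\E\Bigl\|\frac1b\sum_{r\in\mathcal B}u_r-\frac1N\sum_ru_r\Bigr\|^2
=\frac{1-b/N}{bN}\sum_r\|u_r\|^2\le\frac{C^2}b.
\end{equation}
Second, if each row of $A^t$ has second moment at most $\Sigma^2/\tau$
for $t=0$ and at most $\gamma^2\Sigma^2$ for $t\ge1$, then
\begin{equation}\label{eq:budget}
\frac{\|A\|_T^2}\gamma\le
\Sigma^2\Bigl(\frac1{\gamma\tau T}+\gamma\Bigr)
\le\frac{3\Sigma^2}{c_\gamma\tau^2}.
\end{equation}
Let $H^t$ have as rows the innovations $\eta_i^0=e_i^0$ and
$\eta_i^t=e_i^t-(1-\gamma)e_i^{t-1}$.

\begin{lemma}[Estimation error]\label{l:error}
For every $z\ge0$,
\[
\|\bar e\|_T^2=\frac{\|E\|_T^2}n,\qquad
\|E\|_T^2\le\frac{\|H\|_T^2}\gamma\le
\frac3{c_\gamma\tau^2}\Bigl(\frac{S_\gamma^2}{\gamma^2b}+d\ndp^2\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: orthogonality.}
Because clipping is inactive, $\E\eta_i^0=0$ and
$N^{-1}\sum_rq_{ir}^t=\nabla f_i(x_i^t)-(1-\gamma)\nabla f_i(x_i^{t-1})$.
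So~\eqref{eq:v} reads
\begin{equation}\label{eq:eta}
\eta_i^t=\frac1b\sum_{r\in\mathcal B_i^t}q_{ir}^t
-\frac1N\sum_rq_{ir}^t+\gamma\xi_i^t\qquad(t\ge1).
\end{equation}
Given the past, the innovations of a round are centered and independent
across nodes. Thus all the $\eta_i^t$ are orthogonal in $L^2$.
Since $e_i^t=\sum_{s\le t}(1-\gamma)^{t-s}\eta_i^s$, the errors of
different nodes are orthogonal, which is the equality.
The first inequality follows from
$\sum_{k\ge0}(1-\gamma)^{2k}\le1/\gamma$.

\emph{Step 2: variances.}
Put $\Sigma^2=S_\gamma^2/(\gamma^2b)+d\ndp^2$.
By~\eqref{eq:poisson} and $\|q_{ir}^t\|\le S_\gamma$, we have
$\E\|\eta_i^t\|^2\le\gamma^2\Sigma^2$ for $t\ge1$.
From $C_g\le S_\gamma/\gamma$ and $b_0\ge b\tau$ we get
$\nu_0\le\ndp/\tau$ and
$\E\|\eta_i^0\|^2\le C_g^2/b_0+d\nu_0^2\le\Sigma^2/\tau$.
Now apply~\eqref{eq:budget}.
\end{proof}

\section{Network error bounds}
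The characteristic roots of ED are known to be complex~\cite{d2,suda}.
We use them as the eigenvalues of a mixing matrix.
With $\iota=\sqrt{-1}$, set
\[
M=W+\iota\,(W-W^2)^{1/2},\qquad
(\Phi A)^t=\sum_{s=0}^{t-1}M^{t-s}PA^s.
\]

\begin{lemma}[ED is the real part of a diffusion]\label{l:net}
Let $Z^0=X^0$ and $Z^{t+1}=M(Z^t-\alpha V^t)$. Then $X^t=\re Z^t$.
Moreover, for every sequence $A$,
\begin{equation}\label{eq:net}
PX=-\alpha\re\Phi V,\qquad
\|\Phi A\|_T\le\frac{\sqrt\lambda}{1-\sqrt\lambda}\,\|A\|_T.
\end{equation}
\end{lemma}
\begin{proof}
On an eigenvector of $W$ with eigenvalue $w\in[0,1]$, the matrix $M$ acts
as $\mu=w+\iota\sqrt{w-w^2}$. Here $|\mu|^2=w$ and $\mu^2=2w\mu-w$.
Therefore $M$ commutes with $P$, and
\[
\|M^kP\|_2\le\lambda^{k/2},\qquad M^2=2WM-W.
\]
For $t\ge1$ the last identity gives
\[
Z^{t+1}=M^2(Z^{t-1}-\alpha V^{t-1})-\alpha MV^t
=W(2Z^t-Z^{t-1}+\alpha V^{t-1})-\alpha MV^t.
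\]
As $V^t$ is real and $\re M=W$, the sequence $\re Z^t$ solves
\[
X^1=W(X^0-\alpha V^0),\qquad
X^{t+1}=W(2X^t-X^{t-1}+\alpha V^{t-1}-\alpha V^t),
\]
which is~\eqref{eq:ed} with $\psi$ and $\phi$ eliminated.
So $X^t=\re Z^t$. Unrolling from $PZ^0=0$ gives $PZ=-\alpha\Phi V$.
Finally, $\Phi A$ is the sum over $k\ge1$ of the sequence $M^kPA$ delayed
by $k$ rounds, so its norm is at most $\sum_{k\ge1}\lambda^{k/2}\|A\|_T$.
\end{proof}

\section{Privacy proof}\label{app:privacy}
We follow the moment method of~\cite{abadi}; expanding in the sampling
rate is also a familiar device~\cite{abadi,steinke}.
At the noise level~\eqref{eq:z}, a crude remainder bound handles positive
and negative moments together.

\begin{lemma}[Transcript privacy]\label{l:dp}
With~\eqref{eq:noise} and~\eqref{eq:z}, PRDO is
$(\varepsilon,\delta)$-DP, whether or not clipping is active.
\end{lemma}
\begin{proof}
\emph{Step 1: the likelihood ratio.}
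Let $D'$ be $D$ with one slot of node $i$ emptied.
Fix all randomness except the noise of node $i$ and the inclusion events
of that slot. The fixed part has the same law under $D$ and $D'$, so it
suffices to prove the DP inequalities conditionally on it.
The observer's view is now a function of $(v_i^0,\dots,v_i^{T-1})$, and
the function is the same for both data sets.
Let $\mathbb P$ and $\mathbb P'$ be the laws of this sequence under $D$
and $D'$, and let $\E'$ be expectation under $\mathbb P'$.

The values $v_i^0,\dots,v_i^{t-1}$ determine all models up to round $t$.
Given these values, subtract from $v_i^t$ its conditional mean under
$\mathbb P'$, and divide by $\nu_0$ if $t=0$ and by $\gamma\ndp$
otherwise. The result $\chi_t$ has conditional law $\mathcal N(0,I_d)$
under $\mathbb P'$ and
$(1-\pi_t)\mathcal N(0,I_d)+\pi_t\mathcal N(m_t,I_d)$ under $\mathbb P$.
Here $m_t$ is determined by the past, and $\|m_t\|\le1/z$ by clipping
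and~\eqref{eq:noise}. Hence
\[
\Lambda:=\frac{d\mathbb P}{d\mathbb P'}=\prod_{t=0}^{T-1}\Lambda_t,\qquad
\Lambda_t=1+\pi_t(e^{Y_t}-1),\qquad
Y_t=\langle m_t,\chi_t\rangle-\tfrac12\|m_t\|^2.
\]

\emph{Step 2: moments.}
Let $p\in\{a+1,-a\}$, so that $0\le p(p-1)/2\le a^2$ and $|p-2|\le a+2$.
Expand $x^p$ at $x=1$ with a second-order Lagrange remainder.
Since $\Lambda_t$ lies between $1$ and $e^{Y_t}$, and
$|e^{Y_t}-1|\le|Y_t|e^{|Y_t|}$,
\[
\Lambda_t^p-1-p\pi_t(e^{Y_t}-1)
\le a^2\pi_t^2\,Y_t^2e^{(a+4)|Y_t|}
\le\frac{a^2\pi_t^2}{z^2}\,e^{2z|Y_t|}.
\]
The last step uses $a+4\le z$ and $x^2\le e^x$ for $x\ge0$.
Under $\mathbb P'$ and given the past, $e^{Y_t}$ has mean one.
Also $z\langle m_t,\chi_t\rangle$ is a centered Gaussian of variance at
most one, and $z\|m_t\|^2\le1/z\le1/5$.
So $e^{2z|Y_t|}$ has mean at most $2e^{2+1/5}<20$, and $\Lambda_t^p$ has
mean at most $1+20a^2\pi_t^2/z^2$.
Iterated conditioning and~\eqref{eq:z} give
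\[
\E'\Lambda^p\le\exp(20a^2Q/z^2)\le e^{a\varepsilon/2}.
\]

\emph{Step 3: tails.}
By Markov's inequality and $e^{-a\varepsilon/2}=\delta$,
\[
\mathbb P(\Lambda>e^\varepsilon)\le e^{-a\varepsilon}\E'\Lambda^{a+1}
\le\delta,\qquad
\mathbb P'(\Lambda^{-1}>e^\varepsilon)\le e^{-a\varepsilon}\E'\Lambda^{-a}
\le\delta.
\]
Thus $\mathbb P(O)\le e^\varepsilon\mathbb P'(O)+\delta$ and
$\mathbb P'(O)\le e^\varepsilon\mathbb P(O)+\delta$ for every event $O$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{l:dp}. By~\eqref{eq:net}, \eqref{eq:grad}, and
$c_\alpha\le1$,
\[
L_s\|PX\|_T\le\frac{\alpha L_s\sqrt\lambda}{1-\sqrt\lambda}\,\|V\|_T
\le\frac{\sqrt\lambda}\tau\bigl(C_g+\|E\|_T\bigr).
\]
Since $z\ge1$, we have $C_g\le S_\gamma/\gamma\le b\ndp$, and
Lemma~\ref{l:error} gives
$n\|\bar e\|_T^2=\|E\|_T^2\le3(b+d)\ndp^2/(c_\gamma\tau^2)$.
Substitute these bounds into~\eqref{eq:descent}, where $\alpha L_s\le1$:
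\[
\mathcal R_T\le
\frac{4L_s\Delta_f^0}{c_\alpha(1-\sqrt\lambda)\tau^2}
+\frac{\ndp^2}{\tau^2}
\left[\frac{9(b+d)}{c_\gamma}\Bigl(\frac1n+\frac\lambda{\tau^2}\Bigr)
+3\lambda b^2\right].
\]
The bracket is $\mathcal O(d/n)$, and
$\ndp^2=\mathcal O(S_\gamma^2\Gamma/(\gamma^2\varepsilon^2))$
by~\eqref{eq:Gamma}. As $\tau^2\ge T^{2/3}$, this is~\eqref{eq:new}.
Its two terms are at most the first and last terms of~\eqref{eq:old}.
\end{proof}

\section{Explicit bound at every noise level}\label{app:fine}
Ordinary diffusion turns a constant input into a persistent disagreement.
For $M$ this bias is purely imaginary, so ED does not see it.
We exploit this by centering the directions at the gradients of the
average model, a choice taken from~\cite{suda,prdo}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:fine}]
Write $y=L_s\|PX\|_T$, $h=\|E\|_T$, $u=\|\bar v\|_T$, and
$\rho=\zeta_0/\sqrt T$. The condition on $c_\alpha$ gives
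\[
\kappa:=\frac{\alpha L_s}{1-\sqrt\lambda}\le\frac1{20\tau},\qquad
\theta:=\frac\kappa{\sqrt{b\gamma}}\le\frac{\min\{1,b^{-1/2}\}}{20}.
\]

\emph{Step 1: disagreement.}
For $w<1$ we have $\mu/(1-\mu)=\iota\sqrt{w/(1-w)}$.
Let $K$ be the real matrix that annihilates $\mathbf1$ and acts as
$\sqrt{w/(1-w)}$ on the other eigenvectors of $W$. Then
\[
(M+\dots+M^k)P=\iota(I-M^k)K,\qquad K=PK=KP,\qquad
\|K\|_2^2=\frac\lambda{1-\lambda}.
\]
Let $G^t$ have rows $\nabla f_i(\bar x^t)$, and put $J^0=0$ and
$J^t=G^t-G^{t-1}$.
Insert $G^s=G^0+\sum_{k\le s}J^k$ into $\Phi G$ and exchange the sums.
The terms $\iota KG^0$ and $\iota KJ^k$ have no real part, so
\[
\re(\Phi G)^t=\im\bigl[M^tKG^0+(\Phi KJ)^t\bigr].
\]
Since $\|PG^0\|_F^2=n\zeta_0^2$, the sequence $M^tKG^0$ has norm at most
$\rho\|K\|_2/\sqrt{1-\lambda}\le\rho\sqrt\lambda/(1-\sqrt\lambda)$.
Smoothness gives $\|V-G\|_T\le h+y$ and
$\|KJ\|_T\le\alpha L_s\|K\|_2\,u\le u$, where we used
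$\alpha L_s\le1-\sqrt\lambda\le\sqrt{1-\lambda}$.
Applying~\eqref{eq:net} to $V=(V-G)+G$ yields
$y\le\kappa\sqrt\lambda\,(h+y+u+\rho)$, and so
\begin{equation}\label{eq:y}
y\le2\kappa\sqrt\lambda\,(h+u+\rho).
\end{equation}

\emph{Step 2: estimation error.}
Split $H=H'+H''$, where $H''$ is the part of~\eqref{eq:eta} that comes
from the gradient differences in $q_{ir}^t$ and is zero at $t=0$.
By Assumption~\ref{a:oracle} and $\nu_0\le\ndp/\tau$,
\eqref{eq:budget} applies to $H'$ with
$\Sigma^2=\sigma_{\rm sgd}^2/b+d\ndp^2$. Thus
$\|H'\|_T^2/\gamma\le\beta^2:=3\Sigma^2/(c_\gamma\tau^2)$.
By~\eqref{eq:poisson}, row $i$ of $H''$ at round $t$ has conditional
second moment at most $L_s^2\|x_i^t-x_i^{t-1}\|^2/b$. Since
\[
X^t-X^{t-1}=PX^t-PX^{t-1}-\alpha\mathbf1(\bar v^{t-1})^\top,
\]
we get $\|H''\|_T\le(2y+\kappa u)/\sqrt b$.
Lemma~\ref{l:error} and~\eqref{eq:y} now give
\begin{equation}\label{eq:h}
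h\le\beta+\frac{2y+\kappa u}{\sqrt{b\gamma}}
\le\beta+\theta\bigl(4h+5u+4\sqrt\lambda\,\rho\bigr).
\end{equation}

\emph{Step 3: substitution.}
With $\theta\le1/20$, \eqref{eq:h} gives
$h\le\frac54\beta+\frac5{16}u+5\theta\sqrt\lambda\,\rho$, and
then~\eqref{eq:y} gives $y\le3\kappa\sqrt\lambda\,(\beta+u+\rho)$. Hence
\[
\frac h{\sqrt n}+y\le\frac u2+B,\qquad
B:=\frac14\left(\frac{5\beta}{\sqrt n}+\frac{\sqrt\lambda\,\beta}\tau
+\frac{\sqrt\lambda\,\rho}{\sqrt{bn}}+\frac{\sqrt\lambda\,\rho}\tau\right).
\]
The square in~\eqref{eq:descent} is therefore at most $u^2/2+2B^2$.
The term $u^2/2$ is covered by $(1-\alpha L_s)u^2$ on the left.
By Cauchy--Schwarz,
\[
2B^2\le\frac12\left(\frac{25\beta^2}n+\frac{\lambda\beta^2}{\tau^2}
+\frac{\lambda\rho^2}{bn}+\frac{\lambda\rho^2}{\tau^2}\right),
\]
and inserting the values of $\beta$ and $\rho$ proves~\eqref{eq:fine}.
\end{proof}

\end{document}
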